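# Learning on Distributions: An Exponential Gap between Euclidean and Information Theoretic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels built from total variation and Jensen–Shannon divergence have been seen to outperform kernels built from the $L_2$ distance or maximum mean discrepancy (MMD) in regression on distributions. We prove that the gap can be exponential. Consider learning $\int\phi(p(x))\,dx$, with $\phi$ Hölder of order $1/2$, from $N$ bounded $\beta$-Hölder densities on $[0,1]^\ell$. We bound the worst-case error of the best radial kernel over any fixed mean embedding, from above and below, by local polynomial approximation errors of $\phi$. For entropy this error has exact order $(\log N)^{-2-\beta/\ell}$. It decays polynomially if and only if $\phi$ is in the Gevrey class of order $1+\beta/\ell$. The lower bounds concern exactly observed densities and kernel expansions on the training set with fitted values at most $N^2$. In contrast, the total variation and Jensen–Shannon kernels learn entropy at polynomial rates, even from finite sample sets and random features. For $\beta\le1$, the total variation kernel is minimax optimal among all estimators for integral functionals with position-dependent Lipschitz integrands.

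## 1 Introduction

In many learning problems each instance is a distribution, observed through a set of samples. A kernel method for such data starts from a distance between distributions. The common choices are Euclidean: one maps each density linearly into a Hilbert space, as with the $L_2$ distance or the MMD, and applies a radial kernel there.

Sutherland, Oliva, Póczos, and Schneider (2016) constructed random features for kernels based on total variation, Hellinger distance, and Jensen–Shannon divergence. Their experiments favored these kernels over the Euclidean ones. Their theory shows that the features approximate the kernels, but does not say why the kernels should learn better. Gaussian kernels over mean embeddings are already universal, so one might suspect that a better base kernel or bandwidth would remove the difference.

This work shows that no such choice removes it. Over a Hölder ball of densities, learning entropy to error $\varepsilon$ takes
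$$\exp\big(\Theta(\varepsilon^{-\ell/(2\ell+\beta)})\big)$$
training distributions in the worst case with the best Euclidean kernel. It takes $O(\varepsilon^{-4})$ with the total variation kernel. The lower bound is for exactly observed inputs and for predictors such as kernel ridge regression. The radial profile may depend arbitrarily on the data, while the embedding is fixed in advance. An exponential lower bound persists when the embedding is designed with knowledge of the input distribution and then selected from $N$ candidates using the data.

Entropy is one instance of our main theorem, which treats every $1/2$-Hölder integrand. It says that $N$ examples let a Euclidean kernel resolve the integrand as well as polynomials of degree about $\log N$ do on intervals of length about $(\log N)^{-\beta/\ell}$, and no better.

## 2 Related Work

**Learning on distributions.** Christmann and Steinwart (2010) proved universality of Gaussian kernels over injective mean embeddings on compact domains. Polynomial rates for distribution regression are known when the input law has finite doubling dimension (Póczos et al. 2013), or when the target is regular relative to the chosen kernel (Oliva et al. 2014; Szabó et al. 2016). Meunier, Pontil, and Ciliberto (2022) and Bachoc et al. (2023) extend the latter analysis to other Hilbertian embeddings and compare embeddings numerically. These results do not determine which concrete functionals meet their assumptions.

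Logarithmic lower bounds are known for general smooth functions of infinite-dimensional inputs (Mas 2012). They apply to all estimators and so do not distinguish between kernels. The information theoretic kernels studied here come from Fuglede (2005) and Hein and Bousquet (2005). We use the step-function features of the intersection kernel, as do Maji and Berg (2009).

**Limits of radial kernels.** The closest precedents for our lower bound show that rotation-invariant kernels fit only low-degree polynomials in high dimension (El Karoui 2010; Ghorbani et al. 2021; Donhauser, Wu, and Yang 2021). Those results take the sample size polynomial in an effective dimension. We need a version for exponentially many points that is uniform over linear embeddings and radial profiles. Our matching upper bound combines the flat limit of Gaussian kernels (Driscoll and Fornberg 2002) with weighted polynomial spaces of the kind used by Cohen, DeVore, and Schwab (2011).

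**Functional estimation.** Polynomial approximation and its dual also govern the estimation of a known nonsmooth functional from noisy data (Lepski, Nemirovski, and Spokoiny 1999; Wu and Yang 2016). We borrow that duality. Here the densities are observed exactly, and the obstruction comes from the kernel.

## 3 Regression with Euclidean and Information Theoretic Kernels

### Densities and Targets

Fix $\ell\ge1$, $\beta>0$, and $\rho>1$, and write $\gamma=\beta/\ell$ and $\bar\beta=\min(\beta,1)$. Let $\mathcal P$ be the set of periodic densities on $[0,1]^\ell$ with $0\le p\le\rho$ and $\beta$-Hölder norm at most $R$. We assume that $R$ exceeds a constant depending only on $\beta,\ell,\rho$.

The inputs $p_1,\dots,p_N$ are drawn independently from a law $\Pi$ on $\mathcal P$. The labels are $y_i=F(p_i)+\xi_i$, where the noise is i.i.d., independent of the inputs, centered, and bounded by $1$. The error of a predictor $f$ is given by
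$$\operatorname{err}(f)^2=\mathbb E_{p\sim\Pi}\min\{1,(f(p)-F(p))^2\}.$$
Truncation only strengthens lower bounds. Upper bounds pass to ordinary squared error by clipping predictions to a bounded interval containing the range of $F$.

Our main targets are $F_\phi(p)=\int\phi(p(x))\,dx$.

### Euclidean Kernels

A *mean embedding* is a continuous affine map $\Phi$ from $\mathcal P$ into a real Hilbert space. Examples are the identity into $L_2$, projection coefficients, and $\Phi(p)=\int k(\cdot,x)p(x)\,dx$ for a bounded continuous base kernel $k$. A *Euclidean kernel* over $\Phi$ is
$$K(p,q)=\int_{[0,\infty)} e^{-s\|\Phi(p)-\Phi(q)\|^2}\,d\tau(s),\tag{1}$$
with $\tau$ a finite nonnegative measure. By Schoenberg (1938), this covers every continuous radial profile that is positive definite on all Hilbert spaces.

A *kernel machine* is a function
$$f=\sum_{i=1}^N c_iK(\cdot,p_i)\qquad\text{with}\quad \max_i|f(p_i)|\le N^2 .$$
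Both $\tau$ and the coefficients may depend on the data in any way. For large $N$ this includes kernel ridge regression (KRR) with any regularization, interpolation, and support vector regression. Define
$$\mathcal R_N(\phi)=\inf_{\Phi}\ \inf_{\hat f}\ \sup_{\Pi}\ \big(\mathbb E\operatorname{err}(\hat f)^2\big)^{1/2},$$
where $F=F_\phi$ and $\hat f$ ranges over rules returning a kernel machine over $\Phi$.

### Information Theoretic Kernels

We compare with the generalized RBF kernels
$$K(p,q)=\exp\big(-d^2(p,q)/(2\sigma^2)\big)\tag{2}$$
of Sutherland et al. (2016). Here $d^2$ is $\mathrm{TV}(p,q)=\frac12\int|p-q|$, the Jensen–Shannon divergence $\mathrm{JS}$, or the squared Hellinger distance.

## 4 Theory

Let $E_L(\phi;I)$ be the error of the best uniform approximation to $\phi$ on $I$ by polynomials of degree at most $L$. Define the nonincreasing sequence
$$\mathcal E_L(\phi)=\max\{E_L(\phi;I): I\subset[0,\rho]\text{ an interval of length }L^{-\gamma}\}.$$
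Constants $c,C>0$ may depend on $\beta,\ell,\rho,R,\phi$, and on $\sigma$ when it is fixed. All statements are for sufficiently large $N$.

**Theorem 1.** *Let $\phi$ be $1/2$-Hölder on $[0,\rho]$. Then*
$$c\,\mathcal E_{\lceil C\log N\rceil}(\phi)-N^{-1}\ \le\ \mathcal R_N(\phi)\ \le\ C\,\mathcal E_{\lfloor c\log N\rfloor}(\phi)+CN^{-c}.$$
*The lower bound holds even without label noise. The upper bound is attained by KRR with a Gaussian kernel of an MMD, whose base kernel and regularization depend on $N$ but not on $\phi$.*

**Corollary 2.** *The following orders are exact.*

| Target | $\phi(t)$ | $\mathcal R_N(\phi)$ |
|---|---|---|
| Entropy | $-t\log t$ | $(\log N)^{-(2+\gamma)}$ |
| Power integral, non-integer $\alpha\ge\frac12$ | $t^\alpha$ | $(\log N)^{-\alpha(2+\gamma)}$ |
| $L_1$ distance from uniform | $\lvert t-1\rvert$ | $(\log N)^{-(1+\gamma)}$ |

*For $1/2$-Hölder $\phi$, we have $\mathcal R_N(\phi)=O(N^{-c})$ for some $c>0$ if and only if $\phi$ is Gevrey of order $1+\gamma$, meaning that $\sup_{[0,\rho]}|\phi^{(m)}|\le C^{m+1}(m!)^{1+\gamma}$ for all $m$.*

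In Theorem 1 the hard input law depends on the embedding. At the price of a logarithmic factor, one law is hard for every embedding.

**Theorem 3.** *Let $\phi$ be $1/2$-Hölder. For each large $N$ there is a law $\Pi$ with the following property. For every mean embedding $\Phi$, with probability at least $1-N^{-2}$, all kernel machines over $\Phi$ satisfy*
$$\operatorname{err}(f)\ge c(\log N)^{-3/2}\,\mathcal E_{\lceil C\log N\rceil}(\phi)-N^{-1}.$$

By a union bound, this also holds with probability $1-1/N$ after data-driven selection among $N$ embeddings designed with knowledge of $\Pi$ and $\phi$.

For the positive results, let $\mathcal F$ consist of the functionals
$$F(p)=c_0+\int\!\!\int_0^{p(x)}w(x,t)\,dt\,dx,\qquad |c_0|\le1,\quad \|w\|_{L_2([0,1]^\ell\times[0,\rho])}\le1 .$$
Up to scaling, $\mathcal F$ contains $F_\phi$ whenever $\phi$ is absolutely continuous with $\phi'\in L_2$. This includes all targets in the table except $\alpha=1/2$.

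**Theorem 4.** *The upper bounds below hold for every $\Pi$, for KRR with kernel (2) and suitable regularization.*

1. *For $d^2=\mathrm{TV}$, fixed $\sigma$, and $F\in\mathcal F$, we have $\mathbb E\operatorname{err}^2\le CN^{-1/2}$.*
2. *For $d^2=\mathrm{JS}$, fixed $\sigma$, and $F$ the entropy, we have $\mathbb E\operatorname{err}^2\le CN^{-2/5}$.*
3. *Both bounds persist when each density is observed through $n$ samples and the kernel is replaced by the embedding of Sutherland et al. (2016), applied to histograms with $M$ spectral draws and $D$ random features. It suffices that $n,M,D$ be large enough polynomials in $N$.*
4. *For $d^2=\mathrm{TV}$, $2\sigma^2=N$, and $F\in\mathcal F$,*
$$\mathbb E\operatorname{err}^2\le CN^{-(2\bar\beta+\ell)/(3\bar\beta+2\ell)}.$$
*If $\beta\le1$, no estimator has a better order in the worst case over $\Pi$, $F$, and the noise law, even under the restriction $|w|\le\rho^{-1/2}$.*

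A nonlinear embedding alone does not guarantee a polynomial rate.

**Proposition 5.** *Replace $\Phi(p)$ in (1) by $\sqrt p\in L_2$, so that (1) includes the Hellinger kernels. For each large $N$ there is a law $\Pi$ on which every rule returning a kernel machine has $\mathbb E\operatorname{err}^2\ge(\log N)^{-C}$ for entropy.*

All proofs are in the appendix.

## 5 Discussion

A Euclidean kernel that can fit degree $L$ at $L$ separate locations must also accommodate exponentially many interactions among them. The total variation and Jensen–Shannon kernels contain an infinite-dimensional space of functions of each value $p(x)$ in their first-order term, so they avoid this cost. The Hellinger kernel has only one such function.

The results also delimit a standard assumption. If $F_\phi$ lies in the reproducing kernel Hilbert space of a Euclidean kernel on $\mathcal P$, Lemma 8 gives a polynomial rate. A $1/2$-Hölder $\phi$ must then be Gevrey, which rules out entropy.

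Our lower bounds are worst-case statements about exact kernels on exact densities. They do not cover embeddings trained freely on the sample, or finite random feature approximations of (1).

## Appendix: Proofs

**Setup.** Besides the inequalities of Jackson and Markov (Timan 1963), we use the following standard facts.

- **(F1)** For continuous $\psi$ on $[-1,1]$ there is a finitely supported signed measure $\Lambda$ of total variation $1$ that annihilates polynomials of degree at most $L$ and has $\int\psi\,d\Lambda=E_L(\psi;[-1,1])$.
- **(F2)** A polynomial of degree $L$ bounded by $1$ on $[-1,1]$ is bounded at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^L$.
- **(F3)** The supremum on $[-1,1]$ of a polynomial of degree $L$ is at most $\sqrt2$ times its maximum modulus on the $2L$ Chebyshev nodes (Ehlich and Zeller 1964).
- **(F4)** Let $x,x'$ be independent vectors with i.i.d. coordinates from a fixed bounded nondegenerate law. If $P$ is an orthogonal projection of rank at least $k/5$, then $\|P(x-x')\|\ge c\sqrt k$ with probability at least $1-2e^{-ck}$ (Rudelson and Vershynin 2013, Theorem 2.1).

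### A.1 Kernel Machines Are Nearly Polynomial

**Lemma 6.** *Let $u_0,\dots,u_N$ lie in a Hilbert space, and let $B$ be a linear map of norm at most $1$ into a Hilbert space. Suppose that, for some $\delta>0$ and $\kappa\ge1$,*
$$\delta\le\|B(u_i-u_j)\|\le\kappa\delta\qquad(i\ne j).$$
*Let $f(u)=\sum_{i\ge1}c_i\int e^{-s\|u-u_i\|^2}d\tau(s)$ satisfy $|f(u_i)|\le N^2$ for $i\ge1$. Then on*
$$\{u:\ B(u-u_0)=0,\ \|u-u_0\|\le\kappa\delta\},$$
*$f$ is within $N^{-6}$ of a polynomial of degree at most $C\kappa^2\log N$, with $C$ absolute.*

*Proof.* Rescale so that $\delta=1$. Put $s_0=10\log N$ and $m=\lceil2e^2\kappa^2s_0\rceil$. Let $G_s$ be the Gaussian Gram matrix of $u_1,\dots,u_N$ at scale $s$, and let $G_s'$ be that of the points $v_i=B(u_i-u_0)$.

Since $\|u\|^2-\|Bu\|^2$ is a nonnegative quadratic form, $G_s$ is the entrywise product of $G'_s$ with a positive semidefinite matrix of unit diagonal. The Schur product theorem gives $\lambda_{\min}(G_s)\ge\lambda_{\min}(G_s')$. We claim that
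$$\lambda_{\min}(G_s)\ge\tfrac12\min(1,s/s_0)^m.\tag{3}$$

For $s\ge s_0$, the off-diagonal entries of $G_s'$ are at most $N^{-10}$, which proves (3). For $s<s_0$, write
$$G_s'=D_s\Big(\sum_{n\ge0}\frac{(2s)^n}{n!}\big[\langle v_i,v_j\rangle^n\big]_{ij}\Big)D_s,\qquad D_s=\operatorname{diag}(e^{-s\|v_i\|^2}).$$
Every term is positive semidefinite. At $s=s_0$, the terms with $n>m$ have total trace at most
$$N\Pr\big(\mathrm{Poisson}(2s_0\kappa^2)\ge m\big)\le N(2s_0\kappa^2)^m/m!\le Ne^{-m}.$$
The remaining terms therefore sum to at least $\frac12I$. Lowering $s$ multiplies each of their coefficients by at least $(s/s_0)^m$ and increases the diagonal entries of $D_s$. This proves (3).

Now approximate each function $e^{-s\|u-u_i\|^2}$ on the stated set. For $s\ge s_0$ it is at most $N^{-10}$, and we use the zero polynomial. For $s<s_0$ we use its Taylor polynomial of degree $2m-1$ at $u_0$. Along $u_0+t(u-u_0)$ the function has the form $he^{-b(t-t_0)^2}$, with $h\le1$ and $b\le s\kappa^2$. Its $2m$-th derivative is bounded by $b^m(2m)!/m!$, so the remainder is at most
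$$b^m/m!\le(s/s_0)^me^{-m}.$$

In both cases the error is at most $2N^{-10}\lambda_{\min}(G_s)$. Let $G=\int G_s\,d\tau$, so that $\lambda_{\min}(G)\ge\int\lambda_{\min}(G_s)\,d\tau$. The total error is at most
$$2N^{-10}\|c\|_1\lambda_{\min}(G)\le2N^{-10}\sqrt N\,\|Gc\|_2\le2N^{-7}.\qquad\blacksquare$$

**Lemma 7.** *Let $\Lambda$ be as in (F1). Let $\nu$ be the equal mixture of $|\Lambda|$ and the uniform law on the $2L$ Chebyshev nodes. If $g$ is within $N^{-6}$ of a polynomial of degree at most $L$ on $[-1,1]$, and $|h|\le\|\phi\|_\infty$, then*
$$\int\min\{1,(g-h)^2\}\,d\nu\ \ge\ c\min\Big\{\frac1L,\ \Big(\Big|\int h\,d\Lambda\Big|-N^{-6}\Big)_+^2\Big\}.$$

*Proof.* If $|g-h|\ge1$ at some node, the integral is at least $1/(4L)$. Otherwise (F3) gives $|g-h|\le C$ everywhere, so truncation costs only a constant factor. Apply Jensen's inequality under $|\Lambda|$, together with $|\int g\,d\Lambda|\le N^{-6}$. ∎

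### A.2 Lower Bounds

**A family of densities.** Fix a small cube $Q$ and a smooth periodic $0\le\chi\le1$ that equals $1$ on $Q$ and has $\int\chi\le\min(1/\rho,1-1/\rho)$. Divide $Q$ into $k$ congruent cubical cells, where $k$ is divisible by $4$ and $k\asymp\log N$ with a large implied constant. In the interior of cell $j$ place a rescaled copy $b_j$ of a fixed smooth bump, with $0\le b_j\le1$ and $b_j=1$ on at least nine tenths of the cell.

Take $L=\lceil C\log N\rceil$ at least $k$, at least $18\log N$, and at least the degree in Lemma 6. We will use that lemma only with $\kappa$ an absolute constant. Put $a=L^{-\gamma}$ and $\mathcal E=\mathcal E_L(\phi)$. Jackson's inequality gives $\mathcal E^2\le C/L$.

Choose $[t_*-2a,t_*+2a]\subset[0,\rho]$ containing an interval that attains $\mathcal E$. For $x\in[-4,4]^k$ set
$$p_x=t_*\chi+\frac a2\sum_jx_jb_j+u(x)(1-\chi),$$
where the scalar $u(x)$ makes the integral $1$. It is an affine function of $\sum_jx_j$, and the bound on $\int\chi$ ensures $0\le u(x)\le\rho$. Since $ak^\gamma\le1$, the Hölder norm of $p_x$ is bounded in terms of $\beta,\ell,\rho$. Hence $p_x\in\mathcal P$. Let $A$ be the linear part of $x\mapsto\Phi(p_x)$.

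**The signal in one cell.** Let $\psi(z)=\phi(t_*+az/2)$ on $[-4,4]$, extended by zero. By (F1) there are $z_0\in[-3,3]$ and $\Lambda$ with $\int\psi(z_0+t)\,d\Lambda(t)=\mathcal E$.

There is also $z_1\in[-1,1]$ with $\int\psi(z_1+t)\,d\Lambda(t)\le CN^{-3}$. To see this, let $n=L+1$ and $Z\sim\mathcal N(0,1/n)$. The $n$-th derivative of $t\mapsto\mathbb E\psi(Z+t)$ is at most $\|\psi\|_\infty n^{n/2}\sqrt{n!}$. Chebyshev interpolation on $[-1,1]$ therefore approximates this function, with degree $L$, to within
$$2^{1-n}\|\psi\|_\infty n^{n/2}/\sqrt{n!}\le2\|\psi\|_\infty(\sqrt e/2)^n\le Ce^{-L/6}.$$
Its integral against $\Lambda$ obeys the same bound. Since $\Pr(|Z|>1)\le2e^{-n/2}$, averaging over $|Z|\le1$ yields $z_1$.

Cell $j$ contributes $\Psi(x_j)=\int_{\text{cell }j}\psi(x_jb_j)$ to $F_\phi(p_x)$. For $|z|\le3$ and $0\le s\le1$, the definition of $\mathcal E$ gives $|\int\psi(s(z+t))\,d\Lambda(t)|\le\mathcal E$. Treating the set $\{b_j=1\}$ and the rest of the cell separately,
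$$\int[\Psi(z_0+t)-\Psi(z_1+t)]\,d\Lambda(t)\ge\frac\Gamma k,\qquad\Gamma=|Q|\,(0.7\,\mathcal E-CN^{-3}).\tag{4}$$

**Lower bound in Theorem 1.** Put $r=k/4$ and split the cells into halves $S$ and $T$. Label them so that the $r$-th largest singular value $\varsigma$ of $A|_{\mathbb R^S}$ is at least that of $A|_{\mathbb R^T}$.

In $\mathbb R^T$, take the subspace orthogonal to the all-ones vector and to the top $r-1$ right singular vectors of $A|_{\mathbb R^T}$. Let $v$ be an extreme point of its intersection with $[-1,1]^T$. Then $\sum_jv_j=0$, $\|Av\|\le\varsigma\sqrt k$, and all but at most $r$ coordinates of $v$ are $\pm1$. After changing the sign of $v$ if needed, $T_+=\{j:v_j=1\}$ has at least $k/8$ elements.

Consider
$$x=\epsilon+tv+z\mathbf 1_{T_+},\qquad\epsilon\in\{\pm1\}^S,\quad t\in[-1,1],\quad z\in\{z_0,z_1\}.$$
Here $F_\phi(p_x)$ is the sum of $|T_+|\Psi(z+t)$, a function of $t$ alone, and a function of $(\epsilon,z)$ alone. By (4), one choice of $z$ gives
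$$\Big|\int F_\phi(p_x)\,d\Lambda(t)\Big|\ge\Gamma/16\quad\text{for every }\epsilon.$$
Fix that $z$. Let $\Pi$ be the law of $p_x$ when $\epsilon$ is uniform and $t\sim\nu$ independently.

If $\varsigma=0$, every kernel machine is constant in $t$. Otherwise let $e_i$, $g_i$, and $\varsigma_i\ge\varsigma$, for $i\le r$, be the leading right singular vectors, left singular vectors, and singular values of $A|_{\mathbb R^S}$. The map
$$B_0u=\sum_{i\le r}(\varsigma/\varsigma_i)\langle u,g_i\rangle e_i\tag{5}$$
has norm at most $1$. Let $P$ project onto $\operatorname{span}(e_i)\cap(B_0Av)^\perp$, and put $B=PB_0$. Then $BA(\epsilon+tv)=\varsigma P\epsilon$, and $P$ has rank at least $r-1$.

By (F4), with probability at least $1/2$, the vectors $P\epsilon$ of the $N$ training inputs and one test input are pairwise $c\sqrt k$ apart. They are always at most $2\sqrt k$ apart. On this event Lemma 6, with $\delta=c\varsigma\sqrt k$, shows that every kernel machine is within $N^{-6}$ of a polynomial of degree at most $L$ along the test line. Lemma 7 gives
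$$\mathbb E\operatorname{err}^2\ge c\min\{1/L,\ (\Gamma/16-N^{-6})_+^2\}.$$
Together with $\mathcal E^2\le C/L$, this is the claimed bound. ∎

**Proof of Theorem 3.** Define $\Pi$ as follows. Choose $j$ uniformly among the cells, $z$ uniformly from $\{z_0,z_1\}$, and $t\sim\nu$, and set $x_j=z+t$. Draw the other coordinates independently from $q_1(s)=\frac14\cos^2(\pi s/8)$ on $[-4,4]$. Let $q$ be their joint density.

Fix $\Phi$. Let $U$ be spanned by the top $r=k/4$ right singular vectors of $A$, and let $\varsigma$ be the $r$-th singular value. The space $V=(U+\mathbb R\mathbf 1)^\perp$ has dimension at least $k/2$, so some coordinate vector $\mathbf e_j$ has $\|P_V\mathbf e_j\|^2\ge1/2$. Put $v=P_V\mathbf e_j/\|P_V\mathbf e_j\|^2$. Then $v_j=1$, and the vector $w$ of its other coordinates has $\|w\|\le1$.

We test along the lines $(x_j,x_{-j})=(z+t,\ x'+tw)$, $|t|\le1$. Weight $x'$ by
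$$q_*(x')=\min_{|t|\le1}q(x'+tw)=\min\{q(x'-w),q(x'+w)\},$$
where the equality follows from log-concavity. The Hellinger affinity of $q_1$ and its shift by $h$ is at least $1-\frac12(\pi h/8)^2$. Since $\int\min(f,g)\ge\frac12(\int\sqrt{fg})^2$ for densities,
$$\int q_*\ge\tfrac12\big(1-2(\pi/8)^2\big)^2>\tfrac15 .$$
For each $t$ we have $q_*(x')\le q(x'+tw)$. Therefore
$$\operatorname{err}(f)^2\ge\frac1{2k}\sum_{z\in\{z_0,z_1\}}\int q_*(x')\int\min\{1,(f-F_\phi)^2(p_x)\}\,d\nu(t)\,dx'.\tag{6}$$

Fix $x'$ with $q_*(x')>0$. The cells other than $j$ do not depend on $z$. The region outside $Q$ does not depend on $t$, because $\sum_iv_i=0$. By (4), at least one value of $z$ has $|\int F_\phi(p_x)\,d\Lambda|\ge\Gamma/(2k)$.

If $\varsigma=0$, every machine is constant on these lines. Otherwise apply (5) to all of $A$, giving a map $B$ with $BAx=\varsigma P_Ux$. In particular $BAv=0$, and $\|Av\|\le\sqrt2\,\varsigma$.

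Resampling the exceptional coordinate of a point from $q_1$ moves it by at most $8$, so (F4) applies to our points with a smaller $c$. Also $q_*\le q$. A union bound and Markov's inequality now show that, with probability at least $1-N^{-2}$, both of the following hold:

- The training points are pairwise $c\sqrt k$ apart under $P_U$.
- For a set of $x'$ of $q_*$-mass at least $1/10$, both test lines are $c\sqrt k$ from every training point under $P_U$.

On this event, Lemmas 6 and 7 and (6) give, for every machine,
$$\operatorname{err}(f)^2\ge\frac ck\min\{1/L,\ (\Gamma/(2k)-N^{-6})_+^2\}.\qquad\blacksquare$$

**Proof of Proposition 5.** Group the cells in pairs and take
$$p=u(1-\chi)+a\sum_jx_j^2b_j^2,$$
where each pair of coordinates is a nonnegative unit vector. The normalizer $u$ is constant, $p\in\mathcal P$, and $x\mapsto\sqrt p$ is an affine similarity. Set half of the pairs independently and uniformly to $(1,0)$ or $(0,1)$. Set all the others to
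$$\frac{(1-t^2,\ 2t)}{1+t^2},\qquad 0\le t\le L^{-1/2}.$$

Let $B$ project onto the cells of the first half. By Hoeffding's inequality and Lemma 6, with probability at least $1/2$ every machine is, along the test curve, within $N^{-6}$ of $g(t)=P(t)/(1+t^2)^L$ for some polynomial $P$ of degree at most $2L$.

Along the curve, entropy is a constant plus $ca\,h(4t^2/(1+t^2)^2)$, where $h$ is binary entropy. We have
$$h\big(4t^2/(1+t^2)^2\big)=-8t^2\log t+c't^2+O(t^4\log(1/t))$$
for a real constant $c'$. Since $9\log3\ne12\log2$, the third difference of the entropy at $0$ with small step $\eta$ has modulus at least $ca\eta^2$.

Take $\eta=aL^{-8}$. Draw $t$ from the equal mixture of the uniform laws on $\{0,\eta,2\eta,3\eta\}$ and on the $4L$ Chebyshev nodes of $[0,L^{-1/2}]$. If some node has error at least $1$, the squared error along the curve is at least $c/L$. Otherwise $P$ is bounded by (F3), because $(1+t^2)^L\le e$. Markov's inequality then gives $|g'''|\le CL^{15/2}$, so the third difference of $g$ is $o(a\eta^2)$. One of the four points thus has error at least $ca\eta^2-N^{-6}\ge(\log N)^{-C}$. ∎

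### A.3 Ridge Regression

Let $\hat f$ minimize $\sum_i(f(p_i)-y_i)^2+\lambda\|f\|_K^2$. The next bound is a leave-one-out argument in the spirit of Forster and Warmuth (2002).

**Lemma 8.** *Let $K=K_0+K_1$, with both kernels positive semidefinite and $K_0$ of rank at most $r$. For every $g$ in the reproducing kernel Hilbert space of $K$,*
$$\mathbb E\operatorname{err}(\hat f)^2\le C\Big(\|F-g\|_\infty^2+\frac{\lambda\|g\|_K^2+r}N+\frac{\sup_pK_1(p,p)}\lambda\Big).$$
*Suppose also that $K_0=0$ and $K(p,p)=1$, and run ridge regression on random unit-norm features of the sample sets. If their inner products estimate $K$ with mean squared error at most $\zeta^2$, the bound holds with the extra term $C\|F\|_\infty^2(N\zeta/\lambda)^2$.*

*Proof.* Draw $N+1$ examples, with Gram matrix $G$ and target vector $\mathbf F$. Put $H=G(G+\lambda I)^{-1}$. The error at example $i$ of the predictor trained on the others is
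$$\frac{((H-I)\mathbf F)_i+\sum_{j\ne i}H_{ij}\xi_j}{1-H_{ii}}.$$
At most $2\operatorname{tr}H$ indices have $H_{ii}>1/2$, and each costs at most $1$. Since $\sum_{ij}H_{ij}^2\le\operatorname{tr}H$, exchangeability gives
$$(N+1)\,\mathbb E\operatorname{err}^2\le4\,\mathbb E\|(I-H)\mathbf F\|^2+6\,\mathbb E\operatorname{tr}H.$$
Weyl's inequality gives $\operatorname{tr}H\le r+\sum_iK_1(p_i,p_i)/\lambda$. Moreover,
$$\|(I-H)\mathbf F\|^2\le\lambda\mathbf F^{\mathsf T}(G+\lambda I)^{-1}\mathbf F=\min_g\Big\{\sum_i(F-g)^2(p_i)+\lambda\|g\|_K^2\Big\}.$$
This proves the first claim.

For the second, let $\tilde G$ be the Gram matrix of the features, which has trace $N+1$. Bounding the operator norm by the Frobenius norm shows that $\|\tilde G-G\|\le\lambda/2$ except with probability $C(N\zeta/\lambda)^2$. On that event, $\tilde G+\lambda I\succeq\frac12(G+\lambda I)$. Off it, use $\|(I-H)\mathbf F\|\le\|\mathbf F\|$. ∎

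### A.4 Upper Bound in Theorem 1

The approximation steps scale with $\phi$, so take $\|\phi\|_\infty\le1$. Let $L$ be large and $a=L^{-\gamma}$.

**From local polynomials to bounded frequencies.** For $y\in[-a/4,\rho+a/4]$, let $P_y$ be a best degree-$L$ approximant of $\phi$ on a length-$a$ subinterval of $[0,\rho]$ containing $[y-a/4,y+a/4]\cap[0,\rho]$. Choose it piecewise constant in $y$. By (F2),
$$|P_y(z)|\le2\exp\big(C_0L(1+|z-y|/a)\big).$$
Let $\varphi$ be the centered Gaussian density of variance $a^2/(A_0L)$, and define the entire function
$$\tilde\phi(z)=\int_{-a/4}^{\rho+a/4}P_y(z)\varphi(z-y)\,dy.$$

For $t\in[0,\rho]$, the region $|y-t|\le a/4$ contributes at most $\mathcal E_L$ to $|\tilde\phi(t)-\phi(t)|$. The rest contributes at most $e^{-L}$ when $A_0$ is a large constant. Also $\int_{\mathbb R}|\tilde\phi(t+is)|\,dt\le e^{CL}$ for $|s|\le a$. Shifting the contour bounds the Fourier transform of $\tilde\phi$ by $e^{CL-a|\omega|}$. Thus, with $\Omega=C_1L/a$, there is a function $\hat c$ such that
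$$\sup_{t\in[0,\rho]}\Big|\phi(t)-\int_{-\Omega}^\Omega \hat c(\omega)e^{i\omega t}d\omega\Big|\le\mathcal E_L+2e^{-L},\qquad\int|\hat c|\le e^{C_1L}.\tag{7}$$

**Weighted polynomials.** Differences of de la Vallée Poussin means give $p=\sum_{j\ge0}p^{(j)}$ with $\|p^{(j)}\|_\infty\le C2^{-j\beta}$. Each $p^{(j)}(x)$ is linear in the real Fourier coefficients of $p$ with frequencies $\|\alpha\|_\infty<2^{j+1}$. Call the least such $j$ the level of a coefficient. There are $n_j\le C2^{j\ell}$ coefficients at level $j$.

Choose $J$ with $2^{J\ell}\le L<2^{(J+1)\ell}$. Give level $j$ the weight
$$w_j=\begin{cases}2^{-(\beta+1)(J-j)},&j\le J,\\ 1+\frac\beta2(j-J)\log2,&j>J.\end{cases}$$
These weights increase with $j$. The weight of a monomial is the sum of the weights of its factors.

For $|\omega|\le\Omega$ we have $|\omega p^{(j)}(x)|\le M_j:=C_2L2^{(J-j)\beta}$, with $C_2\ge1$. We approximate $e^{i\omega p(x)}=\prod_je^{i\omega p^{(j)}(x)}$ in two parts, using a large constant $C_3\ge e^2$.

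- For $j\le J$, replace the factor by its Taylor polynomial of degree $\lfloor C_3M_j\rfloor$. Each error is at most $e^{-C_3L}$, and the original factors have modulus $1$. The product has weight at most $2C_2C_3L$.
- Expand the product over $j>J$, and keep the terms whose exponents satisfy $\sum_jm_jw_j\le C_3L$. The discarded terms total at most
$$e^{-C_3L}\exp\Big(\sum_{j>J}M_je^{w_j}\Big)\le e^{-C_3L+C_4L},$$
where $C_4$ does not depend on $C_3$.

For large $C_3$ the combined error is at most $e^{-(C_1+1)L}$. Insert this into (7), integrate over $x$, and take real parts. We obtain a polynomial $g_0$ in the Fourier coefficients, of weight at most $W=CL$, with
$$\sup_{\mathcal P}|F_\phi-g_0|\le\mathcal E_L+3e^{-L}.$$
Its coefficients are bounded independently of $\phi$.

Let $r$ be the number of monomials of weight at most $W$. With $\theta=\max(1,4\ell/\beta)$,
$$\log r\le\theta W-\sum_jn_j\log(1-e^{-\theta w_j})\le\theta W+C\sum_{j\le J}2^{j\ell}(1+J-j)+C\sum_{j>J}2^{j\ell-2\ell(j-J)}\le CL.$$

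**The kernel.** For $0<\eta\le e^{-\theta}$, let $\Phi(p)$ list the Fourier coefficients of $p$, multiplying those at level $j$ by $\eta^{w_j/2}$. Since $\sum_jn_j\eta^{w_j}<\infty$, this is the mean embedding of a continuous translation-invariant base kernel. With $h(p)=e^{-\|\Phi(p)\|^2/2}$,
$$K(p,q)=e^{-\|\Phi(p)-\Phi(q)\|^2/2}=h(p)h(q)\sum_{\mathbf m}\frac{\Phi(p)^{\mathbf m}\Phi(q)^{\mathbf m}}{\mathbf m!}.$$

Let $K_0$ collect the $r$ terms of weight at most $W$. Let $W'>W$ be the next monomial weight, which exists because only finitely many weights lie below any bound. Put $g=hg_0$. As $\eta\to0$ with $L$ fixed, we have, uniformly on $\mathcal P$ and in $\phi$,
$$h\to1,\qquad K_1(p,p)=O(\eta^{W'}),\qquad\|g\|_K^2=O(\eta^{-W}).$$

**Final bound.** Take $\lambda=\eta^{(W+W')/2}$ and $\eta$ small enough. Lemma 8 gives
$$\mathbb E\operatorname{err}^2\le C(\mathcal E_L^2+e^{-2L}+e^{CL}/N).$$
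Choosing $L=\lfloor c\log N\rfloor$ completes the proof of Theorem 1. ∎

### A.5 Proof of Corollary 2

**Examples.** The classical approximation rates (Timan 1963; see also Wu and Yang 2016) are
$$E_L(t\log t;[0,1])\asymp L^{-2},\qquad E_L(t^\alpha;[0,1])\asymp L^{-2\alpha},\qquad E_L(|t|;[-1,1])\asymp L^{-1},$$
the second for non-integer $\alpha>0$. Bernstein's comparison theorem states that $E_L(f)\le E_L(g)$ on an interval if $|f^{(L+1)}|\le|g^{(L+1)}|$ in its interior and $g^{(L+1)}$ has constant sign. Hence, for the first two integrands and large $L$, the worst interval of length $a=L^{-\gamma}$ is $[0,a]$. Scaling gives $\mathcal E_L\asymp aL^{-2}$ and $\mathcal E_L\asymp a^\alpha L^{-2\alpha}$.

For $|t-1|$, the interval centered at $1$ and Jackson's inequality give $\mathcal E_L\asymp a/L$. Theorem 1 now gives the table.

**The Gevrey threshold.** By Theorem 1 and monotonicity, a polynomial rate is equivalent to $\mathcal E_L\le Ce^{-cL}$ for all $L$.

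If $\phi$ is Gevrey of order $1+\gamma$, its Taylor remainder of order $m$ on an interval of length $L^{-\gamma}$ is at most $C(C(m/L)^\gamma)^m$. Taking $m$ to be a small multiple of $L$ gives the required decay.

Conversely, assume this decay. Fix $m$ and a short interval $[t,t+mh]\subset[0,\rho]$. Let $L_h$ be the largest $L$ with $L^{-\gamma}\ge mh$. For $L\le L_h$, choose nested intervals $I_L\subset[0,\rho]$ of length $L^{-\gamma}$ containing $[t,t+mh]$. Let $P_L$ be best degree-$L$ approximants on them, and let $P_0=0$.

On $I_L$ we have $|P_L-P_{L-1}|\le Ce^{-cL}$. By (F2), the bound $Ce^{-cL/2}$ holds within complex distance $c'L^{-\gamma}$ of $I_L$. Cauchy's estimate gives, on $[t,t+mh]$,
$$|P_{L_h}^{(m)}|\le C^{m+1}m!\sum_LL^{\gamma m}e^{-cL/2}\le C^{m+1}(m!)^{1+\gamma},$$
after enlarging $C$. The $m$-th forward difference of $\phi$ therefore satisfies
$$|\Delta_h^m\phi(t)|\le h^mC^{m+1}(m!)^{1+\gamma}+2^m\mathcal E_{L_h}.$$
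The last term is $o(h^m)$. Letting $h\to0$ gives the Gevrey bound for every distributional derivative of $\phi$, and hence for every classical derivative. ∎

### A.6 Proof of Theorem 4

**Total variation.** Let $s_p(x,t)=\mathbf 1\{0\le t\le p(x)\}$. Then
$$K_\cap(p,q):=\langle s_p,s_q\rangle_{L_2}=1-\mathrm{TV}(p,q),\qquad F(p)=c_0+\langle w,s_p\rangle.$$
For fixed $\sigma$, expanding the exponential gives $K\succeq c(1+K_\cap)$, so $\|F\|_K\le C$. Lemma 8 with $K_0=0$ and $\lambda=\sqrt N$ proves part 1.

For $2\sigma^2=N$, rescale the kernel to $Ne^{K_\cap/N}=N+K_\cap+K_2$. Here $K_2$ is positive semidefinite with diagonal at most $1/N$, and $F$ has squared norm at most $2$.

Partition $[0,1]^\ell\times[0,\rho]$ into $r\asymp h^{-\ell-\bar\beta}$ boxes of width $h$ and height of order $h^{\bar\beta}$. The boxes meeting the graph of any $p\in\mathcal P$ have total volume $O(h^{\bar\beta})$. Projecting $s_p$ onto box indicators therefore splits the kernel into a part of rank at most $r+1$ and a part with diagonal $O(h^{\bar\beta}+1/N)$. Lemma 8 with $\lambda=r$ and $h\asymp N^{-1/(3\bar\beta+2\ell)}$ gives the upper bound in part 4.

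**Jensen–Shannon.** We have $\mathrm{JS}(p,q)=\log2-\frac12\int j(p(x),q(x))\,dx$, where
$$j(s,t)=(s+t)\log(s+t)-s\log s-t\log t=\int_0^\infty\frac{(1-e^{-us})(1-e^{-ut})}{u^2}\,du.$$
So $j$ is positive semidefinite on $[0,\infty)$, and $K\succeq c(1+\int j)$. For $T\ge2$, put
$$g(p)=\int j(p(x),T)\,dx-1-\log T.$$
Since $j(T,T)=2T\log2$, we have $\|g\|_K^2\le CT$. Also
$$j(s,T)=-s\log s+s(1+\log T)+O(s^2/T),$$
so $g$ is within $C/T$ of the entropy. Lemma 8 with $K_0=0$, $T=N^{1/5}$, and $\lambda=N^{2/5}$ proves part 2.

**Finite samples and random features.** A histogram $\hat p$ with suitable bin width has $\mathbb E\|\hat p-p\|_1\le Cn^{-\bar\beta/(2\bar\beta+\ell)}$. Both metrics $d$ are bounded and satisfy $d^2(p,q)\le C\|p-q\|_1$. Replacing densities by histograms thus adds a mean squared kernel error of the same order.

Fuglede (2005) writes $d^2(p,q)$ as the integral of $\|p^{1/2+i\omega}-q^{1/2+i\omega}\|_2^2\in[0,4]$ against a finite measure in $\omega$. Sampling $M$ frequencies adds mean squared error $O(1/M)$. In the basis of normalized bin indicators, the projection and integration steps of the embedding are exact. The $D$ sine and cosine features of Rahimi and Recht (2007) have unit norm and add $O(1/D)$. Hence
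$$\zeta^2\le C\big(n^{-\bar\beta/(2\bar\beta+\ell)}+M^{-1}+D^{-1}\big).$$
Polynomial $n,M,D$ make $\zeta\le1/N$. The extra term in Lemma 8 is then $O(\lambda^{-2})$, which proves part 3.

**Minimax lower bound.** Divide $Q$ into $k$ cells $Q_j$ and put $a=k^{-\gamma}$. In each cell place a rescaled copy $b_j$ of a fixed nonzero smooth bump with mean zero and $|b_j|\le1$. Let $\bar b$ be the average of $|b_j|$ over its cell.

Draw $t$ uniformly from a grid of spacing $4a$ in $[\rho/3,2\rho/3]$, and draw independent fair bits $x_j$. Let $\Pi$ be the law of
$$p=t\chi+u(1-\chi)+a\sum_jx_jb_j\in\mathcal P,$$
with $u$ the normalizer. Choose a Lipschitz $g$ supported in $[-2,2]$ with $g(s)=|s|-\bar b/2$ on $[-1,1]$. For signs $\theta_{jt'}$ indexed by cells and grid points, define
$$F_\theta(p)=ca\sum_{j,t'}\theta_{jt'}\int_{Q_j}g\big((p(x)-t')/a\big)\,dx.$$
For small $c$, this lies in $\mathcal F$ with $|w|\le\rho^{-1/2}$. On the support of $\Pi$ it equals
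$$c'\frac ak\sum_j\theta_{jt}(2x_j-1).$$

The $\asymp k/a$ signs therefore multiply orthogonal functions in $L_2(\Pi)$, each of squared norm $\asymp a^3/k^2$. Give the noise the density $\cos^2(\pi s/2)$ on $[-1,1]$. Flipping one sign changes the law of one example by $O(a^3/k^2)$ in squared Hellinger distance.

Choose $k$ so that $Na^3/k^2$ is of the order of a small constant. Assouad's lemma (Tsybakov 2009, Theorem 2.12) shows that every estimator misses a constant fraction of the signs on average. By orthogonality, its mean squared error is at least
$$ca^2/k\asymp N^{-(2\beta+\ell)/(3\beta+2\ell)}$$
for some $\theta$. Since $|F_\theta|\le1/2$, clipping predictions to $[-1/2,1/2]$ transfers this bound to $\operatorname{err}^2$. For $\beta\le1$ it matches the upper bound. ∎
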